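# NETWORK DIMENSION AND GLOBAL STABILITY OF DIFFUSION LEARNING FOR NON-MONOTONE TWO-NETWORK COMPETING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that network geometry determines which games the competing diffusion (CD) algorithm can solve. We consider two teams joined by a single link, and games whose best-response Jacobians keep their eigenvalues away from the ray $[1,\infty)$. No weaker condition on these Jacobians suffices on any network, and the class contains games on which centralized gradient play diverges for all step-sizes. For quadratic games, one index, computed from the return probabilities of a random walk, characterizes the undirected networks on which CD learns the whole class. Large two-dimensional lattices do so. Rings, expanders and lattices of dimension three or more do not, at any size. On two-dimensional lattices we then prove global second- and fourth-order stability of the unmodified algorithm for nonlinear, stochastic and heterogeneous risks. For identical agents we also find the mean-square deviation (MSD) in closed form.

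***Index Terms***— Network competition, non-monotone games, competing diffusion (CD), random walks, global stability, mean-square deviation (MSD)

## 1. INTRODUCTION

In cooperative learning with small step-sizes, a connected network behaves essentially like one centralized learner [3]. One might expect two competing networks to behave likewise, and so to fail wherever centralized gradient play fails.

The CD algorithm was introduced in [1]. Shashkov, Pavan, Cai and Sayed [2] analyzed its stability and MSD, allowing the teams to meet at just one pair of agents. Their condition on the game makes the composed best responses a contraction. We ask which games CD can learn without that condition, and which networks it needs.

Three obstacles arise. First, the usual analysis fixes the network and lets the step-size vanish, which erases the effect studied here. Second, our games offer neither monotonicity nor contraction. Third, our networks mix much more slowly than their agents adapt, so a team cannot be replaced by its centroid.

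Related guarantees for competing teams rely on strong monotonicity [4, 5], and [6] studies how topology affects the steady-state bias. Weak Minty conditions allow a limited amount of non-monotonicity [7]. Higher-order dynamics designed for a given game can stabilize its equilibrium locally [8]. The closest ideas come from delayed feedback control. Designed averages of past states locally stabilize a scalar fixed point with any multiplier below one [9], while real multipliers above one are a known obstruction [9, 10]. Distributed delays [11] and fractional dynamics [12] also enlarge linear stability regions. Here the memory is produced by the graph, and the conclusions are global. Assumption 2 below is the nonsingularity condition of classical continuation methods [13], and our renewal estimates follow [14]. A contrast between lines and grids, with a different cause, appears in global games [15].

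Our contributions are as follows. Theorem 1 gives a necessary and sufficient condition on the network, and Corollary 1 shows that among lattices it singles out dimension two. Theorem 2 proves global stability on these lattices under a condition on the game that Proposition 1 shows to be sharp. Theorem 3 gives the MSD.

## 2. PROBLEM STATEMENT AND CD ALGORITHM

Each team has $K$ agents and uses the same row-stochastic combination matrix $P$. We take $P$ irreducible and reversible, with $P(k,k)\ge 1/2$ and stationary distribution $\varpi$. Team 1 minimizes $J^{(1)}$ over $x\in\mathbb R^{M_1}$ and Team 2 minimizes $J^{(2)}$ over $y\in\mathbb R^{M_2}$, where

$$J^{(t)}(x,y)=\sum_k\varpi_kJ_k^{(t)}(x,y).\tag{1}$$

The *$d$-dimensional lattice* is $(\mathbb Z/N\mathbb Z)^d$, with $K=N^d$, self-weight $1/2$, and weight $1/(4d)$ on each neighbor.

### 2.1. Revisiting the CD Algorithm

The two agents labeled $o$ share the only cross-team link, of weight $\varepsilon\in(0,1/2]$. Stack the actions of the two agents labeled $k$ as $z_{k,i}=\mathrm{col}\{x_{k,i},y_{k,i}\}$, and their estimates of the opponent as $w_{k,i}=\mathrm{col}\{x'_{k,i},y'_{k,i}\}$. Define

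$$f_k(z,w)=\mathrm{col}\{\nabla_xJ_k^{(1)}(x,y'),\nabla_yJ_k^{(2)}(x',y)\},\qquad f=\sum_k\varpi_kf_k .$$

With gradient noise $\boldsymbol s_{k,i}$, the within-team diffusion and cross-team inference steps are

$$z_{k,i+1}=\sum_\ell P(k,\ell)\big[z_{\ell,i}-\mu f_\ell(z_{\ell,i},w_{\ell,i})-\mu\boldsymbol s_{\ell,i+1}\big],\tag{2a}$$

$$w_{k,i+1}=\sum_\ell P(k,\ell)w_{\ell,i}+\varepsilon\,1_{\{k=o\}}(z_{o,i}-w_{o,i}).\tag{2b}$$

This is Algorithm 1 of [2] with $A^{(t)}=P^{\mathsf T}$, $A^{(12)}=A^{(21)}=\varepsilon e_oe_o^{\mathsf T}$ and $A^{(tt)}=P^{\mathsf T}-\varepsilon e_oe_o^{\mathsf T}$. Any fixed ratio between the teams' step-sizes is covered by rescaling one team's risks, which does not change its best response.

## 3. THEORETICAL ANALYSIS

The positive constants $c,C$ may change between lines. They never depend on $\mu,\varepsilon,K$, time or the initialization.

**Assumption 1 (Risk functions).** The risks are twice continuously differentiable and each $f_k$ is $\delta$-Lipschitz. Each team risk $J^{(t)}$ is $\nu$-strongly convex in that team's own variable. □

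The best-response map $b$ is defined by $f(b(w),w)=0$. It is continuously differentiable and $L$-Lipschitz with $L=\delta/\nu$. Its fixed points are the Nash equilibria.

**Assumption 2 (No self-reinforcement).** For some $\Lambda$, all $v,\tilde v$ and all $t\in[0,1]$,

$$\|v-\tilde v\|\le\Lambda\,\|v-\tilde v-t(b(v)-b(\tilde v))\|.\tag{3}$$

□

**Assumption 3 (Gradient noise).** Given the past up to time $i$, the noise $\boldsymbol s_{k,i+1}$ has mean zero and fourth moment at most $C(1+\|z_{k,i}\|^4+\|w_{k,i}\|^4)$. □

**Proposition 1 (Scope of Assumption 2).** *Let Assumption 1 hold.*

*(i) Assumption 2 holds if and only if the eigenvalues of the Jacobians $\nabla b(v)$ stay a positive distance from $[1,\infty)$. There is then a unique equilibrium $z^\star$.*

*(ii) It holds if the two best responses have Lipschitz constants with $L_1L_2<1$. It also holds for strongly monotone games with constant mixed Hessians.*

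*(iii) Suppose $B=\begin{bmatrix}0&B_1\\B_2&0\end{bmatrix}$ has a real eigenvalue $\beta\ge1$. Give the agents the risks $\frac12\|x-B_1y\|^2$ and $\frac12\|y-B_2x\|^2$, so that $\nabla b=B$. Then CD with exact gradients fails to converge globally to the equilibrium $0$, on every pair of networks and for all step-sizes in $(0,1]$.*

*Proof.* (i) By Hadamard's theorem [13, Thm. 5.3.10], a $C^1$ self-map of Euclidean space whose inverse Jacobians have norm at most $\Lambda$ is a bijection with $\Lambda$-Lipschitz inverse. Thus (3) is equivalent to $\|(I-t\nabla b(v))^{-1}\|\le\Lambda$ for all $t,v$, and it makes $I-b$ a bijection. Since $\|\nabla b\|\le L$, some such $\Lambda$ exists exactly when $|1-t\beta|$ is bounded below over all $t\in[0,1]$ and all eigenvalues $\beta$.

(ii) In the first case all eigenvalues have modulus at most $\sqrt{L_1L_2}$. In the second, $f(z,w)=f(z,0)+Ww$ for a constant matrix $W$. Put $p=v-\tilde v$ and $e=b(v)-b(\tilde v)$. Strong monotonicity of $f(z,z)$ and of $f(z,0)$ gives $\langle W(e-p),e\rangle\ge c\|e\|^2$ and $-\langle Wp,e\rangle\ge c\|e\|^2$. Averaging with weights $t$ and $1-t$ yields $\|e\|\le C\|p-te\|$, which implies (3).

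(iii) Start all actions and estimates at the corresponding blocks of the eigenvector. Each remains a multiple of its block with coefficient at least one, because convex combinations and the update $(1-\mu)\alpha+\mu\beta\alpha'$ preserve that bound. □

Condition (7) of [2], with its constants $\nu_{\rm eff}^{(t)}$ read as lower Hessian bounds, implies $L_1L_2<1$. It confines the eigenvalues to the unit disc, whereas Assumption 2 excludes only a ray.

### 3.1. Which Networks Learn the Whole Class

Let $p_n=P^n(o,o)$, and define

$$a(r)=1+\varepsilon\sum_{n\ge0}\frac{p_n}{(1+r)^{n+1}},\qquad \chi=\sup_{0<r\le\mu}\ r\,\frac{d}{dr}\frac{a(\mu)}{a(r)}.\tag{4}$$

Informally, $\chi$ is the largest share of a team's memory of its opponent that sits on any one time scale.

For $\beta\in\mathbb C$, let $\mathcal G_\beta$ be the game with $x,y\in\mathbb C\cong\mathbb R^2$ and risks $\frac12|x-\beta y|^2$ and $\frac12|y-\beta x|^2$. Its best-response Jacobian has eigenvalues $\pm\beta,\pm\bar\beta$. For $\theta\in(0,1/2]$, let $\Omega_\theta$ be the set of $\beta$ with $|\beta|\le1/\theta$ such that both $\beta$ and $-\beta$ are at distance at least $\theta$ from $[1,\infty)$. These games satisfy Assumptions 1–2 with common constants.

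**Theorem 1 (Network criterion).** *Let gradients be exact and let teammates have identical risks.*

*(a) There is $c=c(\nu,\delta)>0$ such that, if $\mu\le1/(2\delta)$ and $\chi\le c/\Lambda$, CD converges exponentially to $z^\star$ in every quadratic game satisfying Assumptions 1–2.*

*(b) There is an absolute constant $C$ such that, if $\mu\le1/2$ and $\chi>C\theta\log(1/\theta)$, CD is exponentially unstable on $\mathcal G_\beta$ for some $\beta\in\Omega_\theta$.*

*Consequently, a sequence of triples $(P,\varepsilon,\mu)$ with $\mu\to0$ eventually learns all quadratic games with constants $(\nu,\delta,\Lambda)$, for every choice of these constants, if and only if $\chi\to0$.*

*Proof.* By reversibility and $P(k,k)\ge1/2$, we have $p_n=\int(1-\kappa)^n\,d\mathfrak m(\kappa)$ for a probability measure $\mathfrak m$ on $[0,1]$. For $h\in[\nu,\delta]$ put $\kappa_h=\kappa+\mu h(1-\kappa)$. Then

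$$a(s)=1+\varepsilon\!\int\!\frac{d\mathfrak m}{s+\kappa},$$

and we define

$$a_h(s)=1+\varepsilon\!\int\!\frac{d\mathfrak m}{s+\kappa_h},\qquad \Phi_h=1-\frac{a_h}{a},\qquad D(r)=-ra'(r)=\varepsilon\!\int\!\frac{r\,d\mathfrak m}{(r+\kappa)^2}.$$

Thus $\chi=\sup_{r\le\mu}a(\mu)D(r)/a(r)^2$.

Let $\zeta=1+s$ with $|\zeta|\ge1$ and $r=|s|>0$. We claim that

$$|s+\kappa|\ge(r+\kappa)/3\quad(0\le\kappa\le1),\qquad |a(s)|\ge a(r)/4.\tag{5}$$

The first bound follows from $|s+\kappa|\ge\kappa$ and $r\le|s+\kappa|+\kappa$. If $r\le1$, the numbers $1$ and $1/(s+\kappa)$ all lie in one sector of angle $2\pi/3$, so $|a(s)|\ge a(r)/2$. If $r>1$, then $|s+\kappa|\ge\sqrt3/2$, so $|a(s)|\ge1-1/\sqrt3$, while $a(r)\le3/2$.

*Characteristic equation.* Take $z^\star=0$ and write $f(z,w)=H(z-Bw)$, with $H$ symmetric and $\nu I\le H\le\delta I$. Let $Q=I-\mu H$. Consider an eigenvector of (2) with eigenvalue $\zeta$, and put $e=z_o-w_o$. Solving (2b) and then (2a) gives

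$$w=\varepsilon(\zeta-P)^{-1}e_o\otimes e,\qquad z=\varepsilon\big[(\zeta-P\otimes I)^{-1}-(\zeta-P\otimes Q)^{-1}\big](e_o\otimes Be).$$

Hence $w_o=(a-1)e$ and $z_o=(a-a_H)Be$, where the subscript $H$ denotes the corresponding matrix function. Therefore $\zeta$ is an eigenvalue exactly when

$$e=\Phi_H(s)Be\quad\text{for some }e\ne0.\tag{6}$$

*(a)* We have $0\le\kappa_h-\kappa\le\mu\delta$ and $c(\mu+\kappa)\le\kappa_h\le1$.

Suppose $r\le\mu$. Subtracting integrands and using (5) gives

$$|a_h(s)-a(\mu)|\le CD(\mu)\le C\chi a(\mu),\qquad |a(s)-a(r)|\le6D(r).$$

Since $a(r)\ge a(\mu)$, it follows that $|\Phi_h(s)-t|\le C\chi$ for $t=1-a(\mu)/a(r)\in[0,1]$.

Suppose $r>\mu$. Then $|a(s)-a_h(s)|\le C\mu|a'(r)|$. The function $a$ is a sum of log-convex functions, so $|a'|/a$ is nonincreasing. Hence $|\Phi_h(s)|\le CD(\mu)/a(\mu)\le C\chi$, and we take $t=0$.

In both cases $t$ does not depend on $h$. So (3) and (6) give $\|e\|\le C\Lambda L\chi\|e\|$, which is impossible for small $\Lambda\chi$. Finally, for $\zeta=1$, (2b) forces $w_k=z_o$ and (2a) forces $z_k=Bz_o$ for all $k$. Thus $z_o=0$ and the vector vanishes. All eigenvalues therefore lie in the open unit disc.

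*(b)* On the invariant subspace $x_k=y_k$, $x'_k=y'_k$, the recursion is complex-linear with $H=1$ and $B=\beta$. Suppose no $\beta\in\Omega_\theta$ is exponentially unstable. By (6), $\Phi=\Phi_1$ omits every value $1/\beta$ with $\beta\in\Omega_\theta$ on the half-plane $\operatorname{Re}s>0$. Hence $|\operatorname{Im}\Phi|\le4\theta$ there. The gradient estimate for harmonic functions, on the disc with center and radius $r$, gives

$$r|\Phi'(r)|\le8\theta\qquad(r>0).\tag{7}$$

Moreover,

$$\Phi(r)=\frac{\varepsilon}{a(r)}\int\frac{\mu(1-\kappa)\,d\mathfrak m}{(r+\kappa)(r+\kappa_1)}\le\frac\mu r .$$

Integrating (7) from $\mu$ to $\mu/\theta$ yields $\Phi(\mu)\le C\theta\log(1/\theta)$.

The functions $1-\kappa$ and $(\mu+\kappa)^{-2}$ both decrease, so they are positively correlated under $\mathfrak m$. Using $p_1\ge1/2$ and $\mu+\kappa_1\le2(\mu+\kappa)$, we obtain $\Phi(\mu)\ge D(\mu)/(4a(\mu))$.

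For $r\le\mu$ we have $a_1(r)\ge a(\mu)/2$ and $r|a_1'(r)|\le4D(\mu)$. Thus

$$8\theta\ge-r\Phi'(r)=\frac{a_1(r)D(r)}{a(r)^2}-\frac{r|a_1'(r)|}{a(r)}\ge\frac{a(\mu)D(r)}{2a(r)^2}-16\,\Phi(\mu).$$

Therefore $\chi\le C\theta\log(1/\theta)$. □

On the $d$-dimensional lattice, Fourier diagonalization gives the standard estimate

$$P^n(k,\ell)\le p_n\asymp(n+1)^{-d/2}+1/K.\tag{8}$$

**Corollary 1 (Dimension two).** *Let $\mu\le1/2$ and $Y=1/\varepsilon+\log(1/\mu)$.*

*(i) On the two-dimensional lattice with $K\ge1/\mu$, we have $\chi\le C(1/Y+Y/\log K)$.*

*(ii) On lattices of any fixed dimension $d\ne2$, we have $\chi\ge c>0$ for all $K,\mu,\varepsilon$. The same holds for symmetric $P$ with spectral gap bounded below.*

*(iii) For every symmetric $P$ with $\varepsilon\ge\mu$, we have $K\ge\frac14e^{1/(2\chi)}$.*

*Proof.* Put $u=1/(Kr)$.

(i) By (8), $a(r)/\varepsilon\asymp1/\varepsilon+\log(1/r)+u$ and $D(r)\le C\varepsilon(1+u)$. So $a(\mu)D(r)/a(r)^2$ is at most $C/Y$ when $u\le1$. When $u>1$ it is at most $CYu/(\log K+u)^2\le CY/\log K$.

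(ii) The measure $\mathfrak m$ has an atom of mass $1/K$ at zero, so $D\ge\varepsilon u$. If $d\ge3$ or the gap is bounded below, then $a\le C(1+\varepsilon u)$. If $d=1$, then (8) gives $a-1\asymp\varepsilon(r^{-1/2}+u)\asymp D$. In all cases $a\le C_1(1+D)$ on $(0,\mu]$ for some $C_1\ge1$. Since $a(r)\to\infty$ as $r\to0$, we can choose $r$ with $a(r)=2C_1a(\mu)$. Then $D(r)\ge a(r)/(2C_1)$, so $\chi\ge1/(4C_1^2)$.

(iii) At $r=\mu e^{-1/(2\chi)}$, (4) gives $a(\mu)/a(r)\ge1/2$. Hence $\varepsilon u\le a(r)\le2(1+\varepsilon/\mu)\le4\varepsilon/\mu$. □

On a fixed network, $\chi\to1$ as $\mu\to0$. The effect therefore requires the network to grow as the step-size shrinks.

### 3.2. Global Stability on Two-Dimensional Lattices

We now allow nonlinear risks, noise and different agents. Local risks need not be convex. We assume that they repeat with a fixed period $m_0$ in both lattice directions, where $m_0$ divides $N$.

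**Theorem 2 (Stability results).** *Under Assumptions 1–3, there are $\mu_0,C_0,C$ with the following property. On the two-dimensional lattice, let*

$$\mu\le\mu_0,\qquad\log K\ge C_0\big(1/\varepsilon+\log(1/\mu)\big).\tag{9}$$

*Then, from every initialization and for every $k$,*

$$\limsup_{i\to\infty}\mathbb E\|z_{k,i}-z^\star\|^2\le C\mu,\qquad\limsup_{i\to\infty}\mathbb E\|z_{k,i}-z^\star\|^4\le C\mu^2.\tag{10}$$

*The same bounds hold for $w_{k,i}$. If gradients are exact and every $f_k(z^\star,z^\star)=0$, all iterates converge to $z^\star$.*

For a fixed link weight, (9) asks for a number of agents polynomial in $1/\mu$. The proof uses three lemmas. They show that the lattice spreads memory over many time scales, that responding to such a memory is stable, and that the agents do respond to it.

**Notation.** Translate so that $z^\star=0$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random vector. Choose $\sigma$ so that $\|f_k(0,0)\|\le\sigma$ and $\|\boldsymbol s_{k,i+1}\|_4\le C(\|z_{k,i}\|_4+\|w_{k,i}\|_4)+\sigma$. Let $E_0$ bound the initial iterates. Set

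$$\lambda=\log(1/\mu),\quad n_0=\lceil\lambda^2/\mu\rceil,\quad T=\lceil\lambda^4/\mu\rceil,\quad\rho=\frac{\log\lambda}{\lambda},\quad q=1-\mu\nu.$$

We take $\mu$ small and $C_0\ge4$, so that $K\ge T^2$.

**Random-walk estimates.** Let $X_n$ be an auxiliary walk with transition matrix $P$, independent of the noise. Write $\mathsf P_k,\mathsf E_k$ for probability and expectation over this walk, started at $k$. We use

$$\sum_{k'}|P^n(k,k')-P^{n+j}(\ell,k')|\le C\,\frac{\mathrm{dist}(k,\ell)+\sqrt j}{\sqrt n},\tag{11}$$

$$\mathsf P_k(X\text{ visits }o\text{ during }[n,n'])\le C\,\frac{\log(2n'/n)}{\log n'}\qquad(1\le n<n'\le K).\tag{12}$$

For $j=0$, (11) is the total-variation estimate on $\mathbb Z^2$ [16, Ch. 2], projected onto the torus. The general case follows by conditioning on the first $j$ steps. For (12), the strong Markov property bounds the probability by $\sum_{j=n}^{2n'}p_j\big/\sum_{j=0}^{n'}p_j$, and (8) applies.

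Whenever the walk steps from $o$ to $o$, mark that step with probability $2\varepsilon$. Let $\tau_j$ be the first marked step after time $j$. Put $u_i=z_{o,i}$, with $u_i=0$ for $i<0$. Iterating (2b) gives, for $0\le j\le n\le i$,

$$(P^jw_{i-j})_k=\mathsf E_k\big[u_{i-\tau_j}1_{\{\tau_j\le n\}}+w_{X_n,i-n}1_{\{\tau_j>n\}}\big].\tag{13}$$

Define the smoothed estimate $v_{k,i}=(P^Tw_{i-T})_k$ for $i\ge T$, and $v_{k,i}=0$ for $i<T$. Let $g^k_j=\mathsf P_k(\tau_T=j)$ and $g=g^o$. Each $g^k$ is a probability distribution. With $*$ denoting convolution, (13) gives

$$\|v_{k,i}-(g^k*u)_i\|\le E_0\,\mathsf P_k(\tau_T>i),\tag{14}$$

which tends to zero as $i\to\infty$.

**Lemma 1 (No dominant time scale).** *Given $\eta>0$, one can choose $\mu_0,C_0$ so that for all $n\ge1$, with $\tilde g_j=g_j1_{\{j>n/2\}}$,*

$$\sum_{n/2<j\le n}g_j\le\eta,\qquad\sum_j|\tilde g_j-\tilde g_{j-n}|\le\eta.\tag{15}$$

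*Proof.* Start the walk at $o$ and write $\tau=\tau_T$. The marks form a renewal process with renewal probabilities $U_0=1$ and $U_j=\varepsilon p_{j-1}$. Let $A_n=\sum_{j\le n}U_j$ and $S_n=\mathsf P(\tau_0>n)$. Decomposing by the last renewal gives $1=\sum_{j\le n}U_jS_{n-j}\ge A_nS_n$. In the same way, for $n\ge T$,

$$\mathsf P(\tau>n)=\sum_{j\le T}U_jS_{n-j}\le A_T/A_{n-T}.$$

Fix an integer $R\ge2$ and let $\alpha=\sup_{n'\ge T}\mathsf P(n'/2<\tau\le2Rn')$. If $2Rn'\le K$, then (12) bounds this probability by $C\log(16R)/\lambda$. Otherwise, for small $\mu$, it is at most

$$\mathsf P\big(\tau>K/(4R)\big)\le A_T/A_{\lfloor\sqrt K\rfloor}\le C(1/\varepsilon+\lambda)/\log K\le C/C_0 .$$

Thus $\alpha$ can be made arbitrarily small for fixed $R$. Since $\tau>T$, the first sum in (15) is at most $\alpha$.

For the second sum, let $n'=\max\{n,T\}$ and $m=Rn'$. The terms with $j\le m+n$ contribute at most $2\alpha$. Put $\gamma_j(\ell)=\mathsf P(X_j=\ell,\tau>j)$. By the Markov property, the other terms contribute at most $\|\gamma_{m+n}-\gamma_m\|_{\ell^1}$. For $n'\le j\le2Rn'$,

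$$\|\gamma_j-\gamma_{n'}P^{j-n'}\|_{\ell^1}=\mathsf P(n'<\tau\le j)\le\alpha.$$

By (11), the second sum is therefore at most $4\alpha+C/\sqrt{R-1}$. Choose $R$ first, and then $\mu_0$ and $C_0$. □

**Lemma 2 (Stability of the response).** *There are $\eta,C_*>0$, depending only on $L$ and $\Lambda$, with the following property. Let $g$ satisfy (15) and let $p\in\{2,4\}$. Let $u_i,v_i$ be any sequences in $L^p$, with $u_i=0$ for $i<0$, and for $i\ge0$ put*

$$\Delta_i=\|v_i-(g*u)_i\|_p+\|u_i-b(v_i)\|_p .$$

*Then $\max_{i\le I}\|u_i\|_p\le C_*\max_{i\le I}\Delta_i$ for every $I$. If $\Delta_i$ is bounded, then also $\limsup\|u_i\|_p\le C_*\limsup\Delta_i$.*

*Proof.* Suppose that $\|u_i\|_p\le U$ for $i\le I$ and that $\Delta_i\le\Delta$ for $i_0\le i\le I$. Define

$$\omega_n=\max\{\|v_i-v_{i-n}\|_p:\ i_0+2n\le i\le I\},$$

with $\omega_n=0$ if the range is empty. Fix $i$ in this range. For $l\in\{i,i-n\}$ and $j\le n/2$ we have $l\ge i_0+2j$, so

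$$\|u_{l-j}-b(v_l)\|_p\le\Delta+L\omega_j.$$

By (15), the lags $j>n/2$ contribute at most $\eta U$ to $(g*u)_i-(g*u)_{i-n}$. Hence, with $t=\sum_{j\le n/2}g_j$,

$$\big\|v_i-v_{i-n}-t\big(b(v_i)-b(v_{i-n})\big)\big\|_p\le4\Delta+\eta U+2L\sum_{j\le n/2}g_j\omega_j .$$

By (3), $\omega_n$ is at most $\Lambda$ times the right side. Since $\sum_jg_j=1$, the discrete Gronwall inequality gives

$$\omega_n\le\Lambda e^{2\Lambda L}(4\Delta+\eta U)\qquad\text{for all }n.$$

Now let $i_0\le i\le I$, $m=\lfloor(i-i_0)/2\rfloor$ and $t=\sum_{j\le m}g_j$. Splitting the convolution at $m$ gives

$$\|v_i-tb(v_i)\|_p\le2\Delta+L\sup_n\omega_n+U\sum_{m<j\le i}g_j .$$

Apply (3) with $\tilde v=0$, and use $\|u_i\|_p\le L\|v_i\|_p+\Delta$. We obtain

$$\|u_i\|_p\le C\Big(\Delta+\eta U+U\sum_{m<j\le i}g_j\Big).\tag{16}$$

For $i_0=0$ the last sum is at most $\eta$. Taking $U=\max_{i\le I}\|u_i\|_p$ and $\eta\le1/(4C)$ proves the first claim.

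For the second claim, $u$ is bounded by the first. Take $U>\limsup\|u_i\|_p$ and $\Delta>\limsup\Delta_i$. Replacing finitely many $u_i$ by zero makes $\|u_i\|_p\le U$ for all $i$, and changes $\Delta_i$ by an amount that tends to zero. So (16) holds for some $i_0$ and every $I$. Letting $i\to\infty$ gives $\limsup\|u_i\|_p\le C\Delta+U/4$. Now decrease $U$ and $\Delta$ to their limits. □

**Lemma 3 (Tracking).** *Let $E$ bound $\|z_{\ell,j}\|_4$ and $\|w_{\ell,j}\|_4$ for all $\ell$ and all $\max\{0,i-2T\}\le j\le i$. Then, for every $k$,*

$$\|z_{k,i}-b(v_{k,i})\|_4\le C\big(\rho E+\sqrt\mu\,\sigma+E_01_{\{i<2T\}}\big).\tag{17}$$

*Proof.* First let $i\ge2T$. Put $i_0=i-n_0$, and let $j$ range over $[i_0,i]$.

*Step 1: estimates are locally almost constant.* Let $1\le n\le n_0$. By (13), $w_{\ell,j-n}$ differs from $(P^{T-n}w_{j-T})_\ell$ by at most $2E\,\mathsf P_\ell(\tau_0\le T-n)$ in $L^4$. The average of this probability over $\ell\sim P^n(k,\cdot)$ is bounded by (12) on $[n,T]$. By (11), the average distance from $(P^{T-n}w_{j-T})_\ell$ to $v_{k,j}$ is at most $CE\sqrt{n_0/T}\le CE/\lambda$. Hence

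$$\sum_\ell P^n(k,\ell)\|w_{\ell,j-n}-v_{k,j}\|_4\le\rho_nE,\qquad\rho_n=\frac{C\log(2T/n)}{\lambda}.\tag{18}$$

Writing $\log(2T/n)=\log(2T\mu)+\log(1/(\mu n))$ shows that $\mu\sum_{n\le n_0}q^{n-1}\rho_n\le C\rho$.

*Step 2: neighboring actions are close.* Unroll (2a) for $n_1=\lceil1/\mu\rceil$ steps and apply (11). For neighbors $k,\ell$,

$$\|z_{k,j}-z_{\ell,j}\|_4\le\frac{CE}{\sqrt{n_1}}+C\mu(E+\sigma)\sum_{n\le n_1}n^{-1/2}\le C\sqrt\mu\,(E+\sigma).\tag{19}$$

*Step 3: noise and heterogeneity average out.* Let $\phi_{\ell,j}=(f_\ell-f)(z_{\ell,j},w_{\ell,j})$, $H=\nabla_zf(0,0)$ and $Q=I-\mu H$, so that $\|Q\|\le q$. Define

$$\xi_{k,j}=-\mu\sum_{n=1}^{j-i_0}Q^{n-1}\big(P^n(\phi_{j-n}+\boldsymbol s_{j-n+1})\big)_k.\tag{20}$$

Martingale differences satisfy $\|\sum_nD_n\|_4^2\le C\sum_n\|D_n\|_4^2$ [17]. So the noise part of (20) has $L^4$ norm at most $C\sqrt\mu(E+\sigma)$.

In $(P^n\phi_{j-n})_k$, replace $\phi_{\ell,j-n}$ by $\psi_\ell=(f_\ell-f)(z_{\ell,j-n},v_{k,j})$. By (18), this costs at most $C\rho_nE$. Next replace $\psi_\ell$ by the average of $\psi_{\ell+e}$ over $e\in\{0,\dots,m_0-1\}^2$. By translation invariance and (11), this costs at most $C(E+\sigma)/\sqrt n$. The functions $f_{\ell+e}-f$ average to zero, so (19) bounds what remains by $C\sqrt\mu(E+\sigma)$. Summing over $n$ gives

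$$\|\xi_{k,j}\|_4\le C(\rho E+\sqrt\mu\,\sigma).\tag{21}$$

*Step 4: contraction.* The difference $\hat z=z-\xi$ satisfies

$$\hat z_{k,j+1}=\sum_\ell P(k,\ell)\big[\hat z_{\ell,j}-\mu f(\hat z_{\ell,j},w_{\ell,j})+\mu d_{\ell,j}\big],\qquad d=H\xi-f(z,w)+f(\hat z,w).$$

Fix $v=v_{k,i}$. On every sample path, the map $z\mapsto z-\mu f(z,v)$ is a $q$-contraction with fixed point $b(v)$. Iterate this pathwise bound from $i_0$ to $i$, take norms and use (18):

$$\|z_{k,i}-\xi_{k,i}-b(v_{k,i})\|_4\le C(q^{n_0}+\rho)E+C\max_{\ell,j}\|d_{\ell,j}\|_4.\tag{22}$$

Since $q^{n_0}\le\rho$ and $\|d\|\le2\delta\|\xi\|$, (21) gives (17).

For $i<2T$, take $i_0=\max\{0,i-n_0\}$ and stop every expansion at time zero. Three things change:

- If $j<T$, then $v_{k,j}=0$, and (13) gives (18) for $n\le j$ with an extra term $E_0$.
- If $j<n_1$, then (19) has an extra term $2E_0$.
- If $i<n_0$, then $v=0$ and the initial term in (22) is at most $E_0$.

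Together these add at most $CE_0$. □

*Proof of Theorem 2.* Choose $\eta$ by Lemma 2, and then $\mu_0,C_0$ by Lemma 1. Let $E_I<\infty$ be the largest $L^4$ norm of any iterate up to time $I$. Apply Lemma 2 to $u_i$ and $v_{o,i}$. By (14) and (17),

$$\max_{i\le I}\|u_i\|_4\le C(\rho E_I+\sqrt\mu\,\sigma+E_0).$$

By (13), every $w_{k,i}$ and $v_{k,i}$ satisfies a bound of the same form. By (17), so does every $z_{k,i}$. Reduce $\mu_0$ until $C\rho\le1/2$. Then $E_I\le C(\sqrt\mu\,\sigma+E_0)$ for all $I$.

Let $\bar E<\infty$ be the largest limit superior of these norms. Repeat the argument with the second claim of Lemma 2. All terms containing $E_0$ now vanish in the limit, so $\bar E\le C(\rho\bar E+\sqrt\mu\,\sigma)$. Hence $\bar E\le C\sqrt\mu\,\sigma$, which proves (10). The last assertion is the case $\sigma=0$. □

### 3.3. Mean-Square Deviation

**Assumption 4 (Regularity at equilibrium).** Teammates have identical risks and conditionally uncorrelated noises. The conditional noise covariance in Team $t$ is a common function of the agent's iterates, continuous at the equilibrium with value $S^{(t)}$. Moreover, $\|\nabla_zf(z,w)-\nabla_zf(z^\star,z^\star)\|\le C(\|z-z^\star\|+\|w-z^\star\|)$. □

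**Theorem 3 (Performance analysis).** *Under Assumptions 1–4 and (9), as $\mu\to0$, every agent of Team 1 satisfies*

$$\limsup_{i\to\infty}\mathbb E\|x_{k,i}-x^\star\|^2=\Big(\frac{\operatorname{Tr}S^{(1)}}{\pi}+o(1)\Big)\mu^2\log\frac1\mu .\tag{23}$$

*The same holds for Team 2 with $S^{(2)}$.*

To leading order, the MSD depends neither on the Hessians nor on the opponent's noise.

*Proof.* Let $\vartheta=\mu\sqrt\lambda$. Let $\Xi_{k,i}$ be (20) evaluated at $j=i$ with $i_0=i-n_0$, and set it to zero for $i<2T$. Here $\phi=0$. By Theorem 2 and Assumptions 3–4, the mean noise covariances at late times are $S^{(t)}+o(1)$. Also $\sum_\ell P^n(k,\ell)^2=p_{2n}$. Hence the $x$-part of $\Xi_{k,i}$ has mean square

$$\mu^2\sum_{n=1}^{n_0}p_{2n}\Big[\operatorname{Tr}\big(Q_1^{2n-2}S^{(1)}\big)+o(1)\,q^{2n-2}\Big],$$

where $Q_1$ is the $x$-block of $Q$. Since $N>2n_0$, these $p_{2n}$ equal their values on $\mathbb Z^2$. The step covariance is $I/4$, so the local limit theorem [16] gives $p_{2n}\sim1/(\pi n)$. The displayed sum therefore equals the right side of (23).

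It remains to show that $z_{k,i}-\Xi_{k,i}$ is $o(\vartheta)$ in $L^2$. Let $\bar E_2$ be the largest limit superior of the $L^2$ norms of the iterates. Assumption 4 gives $\|d\|\le C(\|z\|+\|w\|+\|\xi\|)\|\xi\|$. By (10) and (21), $\|d\|_2\le C\mu$ at late times. Steps 1 and 4 of Lemma 3 hold equally in $L^2$, so

$$\limsup_i\|z_{k,i}-\Xi_{k,i}-b(v_{k,i})\|_2\le C(\rho\bar E_2+\mu).\tag{24}$$

The vectors $\Xi_{o,i}$ and $\Xi_{o,j}$ are orthogonal when $|i-j|\ge n_0$, and $g_j^k\le C/T$ by (8). Therefore

$$\limsup_i\|(g^k*\Xi_o)_i\|_2^2\le C\vartheta^2n_0/T\le C\mu^2 .$$

Lemma 2, applied to $u_i-\Xi_{o,i}$ and $v_{o,i}$, now gives

$$\limsup_i\|u_i-\Xi_{o,i}\|_2\le C(\rho\bar E_2+\mu).$$

By (14) and (24), the same bound holds for every $v_{k,i}$ and every $z_{k,i}-\Xi_{k,i}$. With (13), this yields $\bar E_2\le C\vartheta+C\rho\bar E_2$, so $\bar E_2\le C\vartheta$. Finally, $\rho\vartheta+\mu=o(\vartheta)$. □

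## 4. ILLUSTRATIVE EXAMPLE

We illustrate the results analytically on $\mathcal G_\beta$ with $\beta=2+\mathrm j$, where $\mathrm j^2=-1$.

*Centralized play diverges.* Best-response iteration multiplies the error norm by $\sqrt5$. Gradient play with step-sizes $\mu_1,\mu_2>0$ has the eigenvalue

$$1-\frac{\mu_1+\mu_2}{2}+\sqrt{\frac{(\mu_1-\mu_2)^2}{4}+(3+4\mathrm j)\mu_1\mu_2}.$$

Its real part always exceeds one, because $\operatorname{Re}\sqrt\alpha\ge\sqrt{\operatorname{Re}\alpha}$ whenever $\operatorname{Re}\alpha\ge0$.

*CD diverges in dimensions other than two.* Fix $\varepsilon$, let $N\to\infty$, and then let $\mu\to0$. The limits below are locally uniform on $\operatorname{Re}s>0$.

For $d=1$, the integrals defining $a$ and $a_1$ tend to $((1+s)s)^{-1/2}$ and $((1+s)(s+\mu))^{-1/2}$. Thus $\Phi(\mu s)\to1-\sqrt{s/(s+1)}$, which equals $1/\beta$ at $s=1/(1-3\mathrm j/2)$.

For $d\ge3$, the zero Fourier mode contributes $\varepsilon/s$ to $a(s/K)$. The other modes contribute $\varepsilon G_d$ in the limit, where $G_d<\infty$ is the expected number of visits to the origin on $\mathbb Z^d$. Also $a_1(s/K)\to1+\varepsilon G_d$. Thus $\Phi(s/K)\to1/(1+(G_d+1/\varepsilon)s)$, which equals $1/\beta$ at a positive multiple of $1+\mathrm j$.

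Both roots have positive real part. By Hurwitz's theorem and (6), CD is unstable for every small $\mu$ once $N$ is large.

*CD is globally stable in dimension two.* Assumption 2 holds with $\Lambda=\sqrt5$, so Theorem 2 applies. It still applies after each best response is perturbed by any smooth map with Lipschitz constant below $1/\sqrt5$.

## 5. CONCLUSION

Competing networks can learn equilibria that centralized gradient play cannot reach. For teams with a common undirected topology and one cross-team link, the index $\chi$ decides whether CD learns all quadratic games without self-reinforcement. Among lattices, this happens only in dimension two, where stability is global and extends to nonlinear stochastic games.

The required networks can be very large. Our proof of Theorem 2 gives sizes doubly exponential in $\Lambda L$, and we do not claim this is optimal. Some exponential growth is unavoidable: by Theorem 1(b) and Corollary 1(iii), a symmetric network with $\varepsilon\ge\mu$ needs at least $\frac14\exp\big(c/(\theta\log(1/\theta))\big)$ agents to learn every $\mathcal G_\beta$ with $\beta\in\Omega_\theta$. A network criterion for nonlinear games on general graphs remains open.
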